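# Attainable efficiency and robustness in structural nested mean models with irregularly spaced visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2018) derived an efficiency bound for continuous-time structural nested mean models (SNMMs) and asserted that the resulting estimator needs no correct model for dropout. We determine how far these results extend when working models are not trusted.

Suppose first that there is no dropout and that the number of visits is bounded. Let the treatment hazard and the untreated outcome regression be Hölder of orders $\alpha$ and $\beta$ in the history, visit times included. At smooth homoscedastic laws, the local asymptotic minimax variance is exactly the inverse of the information collected while the history has dimension at most $2(\alpha+\beta)$, provided this information is nonsingular. Root-$n$ estimation survives, but the loss of efficiency can be arbitrarily large.

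Suppose next that dropout has a bounded but otherwise unknown hazard given the observed past, that outcomes and visit rates are bounded, and that starting treatment at time $t$ has effect $(\psi_1+\psi_2t)(\tau-t)$. Even if the outcome regression and a positive treatment hazard are both known, $\psi_2$ cannot be estimated uniformly consistently, and $\psi_1+\tau\psi_2$ has minimax rate $n^{-1/5}$. The asserted robustness to the dropout model fails.

**Keywords:** Counting process; Dependent censoring; Local asymptotic minimax; Multiple robustness; Visit times.

## 1 Introduction

### 1.1 Confounding by a growing history

In an observational cohort, the decision to start treatment may depend on everything recorded so far. When patients choose when to attend, that record includes the visit times. Each visit then adds continuous coordinates to the confounder, even if every measured covariate is discrete. Parametric working models conceal this growth in dimension. We ask what can be estimated without them, and how precisely.

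### 1.2 A motivating application

Yang (2018) studied how the time of starting antiretroviral therapy affects the CD4 count two years after HIV infection. The protocol of that study scheduled ten follow-up visits, but the actual times varied between patients. With CD4 count and viral load measured at baseline and at each visit, ten irregular visits give a history with 32 continuous coordinates. In addition, 45% of the patients dropped out. The analysis used Cox models for treatment and dropout and a linear model for the outcome. Our results indicate what such models contribute.

### 1.3 Structural nested mean models and minimax theory

SNMMs are due to Robins (1994). Lok (2008) gave a martingale formulation of no unmeasured confounding in continuous time. Yang (2018) obtained an efficient score for continuous-time SNMMs, and Lok (2021) obtained optimal estimators for treatment initiation in discrete time. Both rely on correct working models for efficiency. For other continuous-time causal parameters, Rytgaard et al. (2022) reach efficiency under a bound on the sectional variation of the nuisance functions, which low-order Hölder conditions do not imply.

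Information bounds need not be attainable (Ritov and Bickel, 1990; Robins and Ritov, 1997). With one treatment decision and a $D$-dimensional confounder, the threshold for uniform root-$n$ estimation is $\alpha+\beta=D/2$ (Robins et al., 2008, 2009). Above it, undersmoothed least squares succeeds in partially linear models (Donald and Newey, 1994; Newey and Robins, 2018). Below the corresponding threshold for variance estimation, Aronow and Lopatto (2026) found the minimax exponent under rough designs.

These threshold results fix the dimension. In an SNMM, one parameter is shared by histories on both sides of the threshold. To our knowledge, the best variance in this situation has not been determined.

### 1.4 Limits of efficiency and robustness

Our first result gives that variance at smooth homoscedastic laws without dropout (Theorem 1). Information collected while the history has dimension at most $2(\alpha+\beta)$ can be used in full, and later information cannot be used at all. When $\alpha=\beta$ and the later information is nonzero, an estimator that attains Yang's bound at even one smooth law is not uniformly root-$n$ consistent near it (Theorem 3).

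The lower bound uses random-sign perturbations in the manner of Birgé and Massart (1995) and Robins et al. (2009). To obtain the exact constant, we prove local asymptotic normality in the correlation between two arrays of signs. We then show that this correlation cancels the late part of the efficient score. The matching estimator combines undersmoothing with least squares within risk sets, a device familiar from additive hazards models (Aalen, 1980; McKeague and Sasieni, 1994).

Our second result concerns dropout (Theorem 4). Using the method of Robins and Ritov (1997), we hide a prognostic factor in the time of the first visit after treatment. For Yang's two-parameter effect model with a known outcome regression, only one linear combination of the parameters remains uniformly estimable, and its rate is $n^{-1/5}$.

Section 2 describes the model, Section 3 treats efficiency, Section 4 treats dropout, and Section 5 discusses limitations. All proofs are in the supplementary material. References to Yang (2018) are to its first arXiv version.

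## 2 SNMMs in continuous time

### 2.1 Setup, models, and assumptions

Follow-up ends at time $\tau$. Let
$$X=(L_0,t_1,L_1,\ldots,t_N,L_N),\qquad 0<t_1<\cdots<t_N<\tau,\quad N\le K,$$
be the record that a subject would have without treatment. Each $L_j$ lies in $[0,1]^d\times\{-1,1\}$, where $d\ge0$, and its binary coordinate is denoted by $s_j$.

Let $N(u)$ count the $t_j<u$, and let $\bar V_u$ be the part of $X$ up to visit $N(u)$. A history with $j$ follow-up visits has
$$D_j=d+j(d+1)$$
continuous coordinates. For a function of time and history we write $f_u=f(u,\bar V_u)$. We call $f$ *smooth* if, for each number of visits and each value of the binary coordinates, it has bounded derivatives of every order in the remaining variables.

Let $T\in(0,\tau)\cup\{\infty\}$ be the time of treatment initiation, $Y$ the outcome, and $Y^{(\infty)}$ the outcome without treatment. We observe $n$ independent copies of $O=(W,Y)$, where $W=(\bar V_{T\wedge\tau},T)$.

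**Assumption 1 (No unmeasured confounding).** Given $(X,Y^{(\infty)})$, the time $T$ has hazard $\lambda_u=\lambda(u,\bar V_u)$ on $(0,\tau)$.

**Assumption 2 (SNMM).** We have $Y=Y^{(\infty)}$ if $T=\infty$, and
$$E(Y-Y^{(\infty)}\mid W)=\psi^\top g_T .$$
Here $\psi\in\mathbb R^p$, the function $g$ is known and smooth, and $g_\infty=0$.

These are the mean restrictions behind Yang's estimating functions, for an effect linear in $\psi$. That paper also assumes that treatment only shifts the outcome distribution. Proposition 1 addresses this stronger model.

Put $m_u=E(Y^{(\infty)}\mid\bar V_u)$ and $\sigma_u^2=\operatorname{var}(Y^{(\infty)}\mid\bar V_u)$. Once $u$, the number of visits and the binary coordinates are fixed, $f(u,\cdot)$ is a function on a convex set. Let $\|f\|_s$ be the supremum, over these choices, of its Hölder norm of order $s$. Order one means Lipschitz. No regularity in $u$ is required.

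We write $\mathcal P(R)$ for the laws that satisfy Assumptions 1 and 2 and
$$|\psi|\le R,\qquad E(Y^4\mid W)\le R,\qquad \|\lambda\|_\alpha\le R,\qquad \|m\|_\beta\le R ,$$
where $\alpha,\beta>0$. The distribution of $X$ is unrestricted.

### 2.2 Estimating functions and information

Define
$$H=Y-\psi^\top g_T,\qquad M(u)=1(T\le u)-\int_0^{T\wedge u}\lambda_t\,dt,$$
$$r_u=E(g_T\mid\bar V_u,T\ge u),\qquad c_u=g_u-r_u .$$
Yang's estimating functions are $G(w)=\int_0^\tau w_u(H-m_u)\,dM(u)$, for bounded weights $w$. They have mean zero, and their slope in $\psi$ is determined by
$$\Gamma(w)=E\Big\{\Big(\int w\,dM\Big)g_T^\top\Big\}=E\int_0^{T\wedge\tau}w_uc_u^\top\lambda_u\,du.\tag{1}$$

We call a law *homoscedastic* if $\operatorname{var}(Y\mid W)=\sigma^2_{T\wedge\tau}$, as is the case under a location shift. For such a law,
$$E\{G(w)G(w')^\top\}=E\int_0^{T\wedge\tau}w_uw_u'^\top\sigma_u^2\lambda_u\,du.\tag{2}$$

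For $0\le j\le K$, put $w_u^{(j)}=1\{N(u)\le j\}\,c_u/\sigma_u^2$ and $S_j=G(w^{(j)})$. Under homoscedasticity the variance of $S_j$ is
$$I_j=E\int_0^{T\wedge\tau}1\{N(u)\le j\}\,\frac{c_uc_u^\top}{\sigma_u^2}\,\lambda_u\,du .$$
Up to sign, $S_K$ is the efficient score in Theorem 3 of Yang (2018), and $I_K^{-1}$ is the corresponding bound. The matrix $I_j$ is the information collected before follow-up visit $j+1$.

## 3 Attainable efficiency

### 3.1 The exact local minimax bound

A law $P_0$ is called *smooth* if the following conditions hold.

- It satisfies Assumptions 1 and 2, is homoscedastic, and has $E(Y^4\mid W)$ bounded.
- The density of $X$ and the functions $\lambda$, $m_\tau$ and $\sigma_\tau^2$ are smooth.
- The density of $X$ and $\sigma_\tau^2$ are bounded away from zero.

Let $\mathcal N_\delta$ consist of the laws $P$ satisfying Assumptions 1 and 2 for which
$$\Big|\frac{dP}{dP_0}(O)-1\Big|\le\delta,\quad |\psi-\psi_0|\le\delta,\quad \|\lambda-\lambda^0\|_\alpha\le\delta,\quad \|m-m^0\|_\beta\le\delta ,$$
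where $\psi_0,\lambda^0,m^0$ are the values at $P_0$. Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. For a nonzero $v\in\mathbb R^p$, define
$$\mathcal R_n(\delta)=\inf_{\hat\psi}\sup_{P\in\mathcal N_\delta}E_P\,\ell\{\sqrt n\,v^\top(\hat\psi-\psi)\}.$$
Throughout this section we assume $d\le2(\alpha+\beta)$ and set
$$k=\max\{j\le K: D_j\le2(\alpha+\beta)\}.$$

**Theorem 1 (Attainable bound).** If $P_0$ is smooth and $I_k$ is nonsingular, then
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\mathcal R_n(\delta)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathcal R_n(\delta)=\int\ell\;d\mathrm N(0,v^\top I_k^{-1}v).$$

The best variance is thus a step function of $\alpha+\beta$. With $d=2$ and Lipschitz nuisance functions, only the period before the first follow-up visit contributes. To use all ten visits of Section 1.2, one needs $\alpha+\beta\ge16$.

**Example 1.** Let $\tau=1$, $g_u=1-u$ and $\lambda\equiv1$. Let the visits be the first $K>k$ points of a Poisson process of rate $\nu$, restricted to $(0,1)$, with independent uniform covariates. Let $Y=Y^{(\infty)}+\psi g_T$, where $Y^{(\infty)}$ is standard logistic and independent of $X$. Then $c_u=1-e^{u-1}$, and
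$$\frac{I_k}{I_K}=\frac{\int_0^1(1-e^{u-1})^2e^{-u}\,P\{\mathrm{Poisson}(\nu u)\le k\}\,du}{1-2e^{-1}-e^{-2}}\le\frac{3.1\,(k+1)}{\nu}.$$
The inequality uses $\int_0^\infty P\{\mathrm{Poisson}(\nu u)\le k\}\,du=(k+1)/\nu$. The ratio is about $0.25$ for $k=0$ and $\nu=10$. It tends to zero as visits become more frequent, although $I_K$ does not change.

**Remark 1.** Suppose that the hazard is known. Then $G(w^{(K)})$, with the weight and $m$ taken from $P_0$, is unbiased throughout the neighborhood and attains $I_K^{-1}$ in the sense of Theorem 1. Knowing the hazard can therefore reduce the attainable variance by an arbitrarily large factor.

**Remark 2.** Theorem 1 is unchanged if visits after $T$ are also recorded. The estimator ignores them, and the lower bound can keep their conditional law given $O$ fixed.

### 3.2 A risk-set estimator

Fix $j\le K$ and $h\in(0,1)$. Group the histories with at most $j$ follow-up visits into *cells*. Two histories share a cell if they have the same number of visits, the same binary coordinates, and continuous coordinates in the same cube of a grid of side $h$.

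At time $u$, within each cell, fit a polynomial of degree $\lfloor\max(\alpha,\beta)\rfloor$ by least squares to the subjects with $T_i\ge u$. Let $\Pi(u)$ be the resulting $n\times n$ projection matrix, with zero rows for all other subjects. It is well defined even if some fits are singular.

Call $w$ *admissible* if $|w|\le R$, $w_u=0$ when $N(u)>j$, and $w(u,\cdot)$ is constant on each cell. Let $H(\psi')$ be the vector with entries $Y_i-\psi'^\top g_{T_i,i}$. Define $\hat\psi$ as the solution of the linear equation
$$\sum_{i:T_i<\tau}w_{T_i,i}\,\big[H(\psi')-\Pi(T_i)H(\psi')\big]_i=0.\tag{3}$$
The equation compares each treated subject with similar subjects still at risk. It requires no estimate of the hazard.

**Theorem 2 (Uniform asymptotic linearity).** Let $D_j<D'<2(\alpha+\beta)$ and $h=n^{-1/D'}$. Uniformly over $P\in\mathcal P(R)$ and admissible $w$ with $\|\Gamma(w)^{-1}\|\le R$,
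$$\sqrt n(\hat\psi-\psi)=\Gamma(w)^{-1}n^{-1/2}\sum_{i=1}^nG_i(w)+o_P(1).$$
If, in addition, $P$ is homoscedastic, $I_j$ is nonsingular, and $E\int_0^{T\wedge\tau}|w_u-w_u^{(j)}|^2\lambda_u\,du\to0$, then $\sqrt n(\hat\psi-\psi)$ converges in law to $\mathrm N(0,I_j^{-1})$.

The weights may be estimated from an independent sample, and no rate of convergence is needed. The upper bound in Theorem 1 uses (3) with weights and bandwidth chosen from $P_0$ and $\delta$. That choice also covers the boundary case $D_k=2(\alpha+\beta)$.

**Remark 3.** If all subjects share fixed visit times, only $O(h^{-d(j+1)})$ cells are occupied, and the same proof gives Theorem 2 with $D_j=d(j+1)$. With discrete covariates ($d=0$), every visit is then usable. In that case the loss in Theorem 1 is due entirely to irregular spacing.

### 3.3 The price of local efficiency

**Theorem 3.** Let $\alpha=\beta$, and let $P_0$ be smooth with $I_K$ nonsingular and $I_K\ne I_k$. Suppose that, under $P_0$,
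$$\sqrt n(\hat\psi-\psi_0)=I_K^{-1}n^{-1/2}\sum_{i=1}^nS_K(O_i)+o_P(1).$$
Then, for every $\delta>0$ and $x<\infty$,
$$\sup_{P\in\mathcal N_\delta}P(\sqrt n\,|\hat\psi-\psi|>x)\to1 .$$

The theorem applies to every estimator. Cross-fitting, higher-order corrections and different nuisance learners cannot avoid it.

The next result shows that the loss persists under rank preservation, $Y=Y^{(\infty)}+\psi^\top g_T$. This is stronger than the location shift assumed by Yang (2018).

**Proposition 1.** Let $P_0$ be smooth and rank preserving, with $Y^{(\infty)}$ standard logistic and independent of $X$. Restrict $\mathcal N_\delta$ to rank-preserving laws. Then Theorem 3 remains true. If $I_k$ is nonsingular, then for every $\delta>0$,
$$\liminf_n\mathcal R_n(\delta)\ge\int\ell\;d\mathrm N\big(0,\,9\pi^{-2}\,v^\top I_k^{-1}v\big).$$

At such laws, which include those of Example 1, rank preservation lowers the attainable variance by less than 9%.

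## 4 Censoring and multiple robustness

We now let visits continue after treatment and drop the bound $K$. The complete data consist of $W$, the visits after $T$, and $Y$. Let $C$ be the dropout time. We observe $C\wedge\tau$, everything that happens before that time, and $Y$ if $C>\tau$.

**Assumption 3 (Dependent censoring).** Given the complete data, $C$ has a hazard bounded by $R$. At time $u$ this hazard depends only on the visits before $u$, and on $T$ if $T<u$.

We use the effect model of Yang's application,
$$\gamma_t=\psi^\top g_t=(\psi_1+\psi_2t)(\tau-t)=\vartheta(\tau-t)-\psi_2(\tau-t)^2,\qquad\vartheta=\psi_1+\tau\psi_2 .$$
Fix $R\ge2$. Let $\mathcal C$ be the class of laws satisfying Assumptions 1–3 with
$$|\psi|\le R,\quad |Y|\le R,\quad R^{-1}\le\lambda\le R,\quad P\{\text{a visit in }[T,\tau)\mid W\}\le R(\tau-T)\ \text{ for }T<\tau.$$
No smoothness is assumed.

Let $\mathcal A$ be the set of subjects with $C_i>\tau$ and $\tau-n^{-1/5}\le T_i<\tau$. When $m$ is known, define
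$$\hat\vartheta=\frac{\sum_{i\in\mathcal A}(Y_i-m_{T_i,i})}{\sum_{i\in\mathcal A}(\tau-T_i)} .$$

**Theorem 4 (Estimation without a censoring model).**

1. If $m$ is known, then $\hat\vartheta-\vartheta=O_P(n^{-1/5})$ uniformly over $\mathcal C$.
2. Over the subclass with $\lambda\equiv1$ and $m\equiv0$, there is $x>0$ such that, for all large $n$,
$$\inf_{\tilde\vartheta}\sup_PP(|\tilde\vartheta-\vartheta|\ge xn^{-1/5})\ge1/4 .$$
3. Over the same subclass, if $v$ is not proportional to $(1,\tau)^\top$, there is $x>0$ such that, for all $n$,
$$\inf_{\tilde\psi}\sup_PP\{|v^\top(\tilde\psi-\psi)|\ge x\}\ge1/2 .$$
4. If $d\ge1$, then over the subclass with $\lambda\equiv1$ and $m$ unknown, the conclusion of part 3 holds for every $v\ne0$.

The exponent has a simple explanation. When $m$ is known, dropout biases the outcome of a treated subject only through a later visit that changes the dropout hazard. The resulting bias is of order $(\tau-T)^2$. It can imitate the quadratic term of $\gamma$ everywhere, but it cannot imitate the linear term near $\tau$.

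Yang (2018, Theorem 5) asserts unbiasedness under a misspecified censoring model whenever the model for $\lambda$ or $m$ is correct. The construction behind Theorem 4 gives a counterexample at a fixed law.

**Proposition 2.** There are two laws in $\mathcal C$, both with $\lambda\equiv1$ and $m\equiv0$ but with different $\psi_2$, under which $(W,\,C\wedge\tau,\,Y1\{C>\tau\})$ has the same distribution. Under one of them, $E\{1(C>\tau)G(w)\}\neq0$ for a bounded weight $w$.

A censoring model without covariates gives all complete cases the same weight. The weighted estimating function is therefore biased in this example, although both other nuisance functions are exactly right.

## 5 Discussion

Confounding and dropout have different costs in an SNMM. To control confounding, an estimator may discard the comparisons made at complicated histories, because the same parameter governs the simple ones. This costs a constant factor in variance. Dropout, however, can act at any time between a treatment decision and the measurement of the outcome. Without a model for it, only decisions made near the end of follow-up remain reliable.

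Several questions are left open. Theorem 1 assumes known smoothness orders, a smooth homoscedastic central law, and a treatment time that has a hazard given the earlier visits. It does not cover initiation in response to a measurement made at the same instant. In the location-shift model we have bounded the minimax constant only at the laws of Proposition 1. We have also not determined the rate when the dropout hazard is Hölder smooth.

# Supplementary material

## S1 Proofs

We write $x\lesssim y$ when $x$ is at most a constant multiple of $y$. The constants do not depend on $n$, $h$, $\delta$ or the signs introduced below.

### S1.1 Proofs of (1) and (2)

By Assumption 1, $M$ is a martingale when $(X,Y^{(\infty)})$ is placed in the initial $\sigma$-field. Given $\bar V_u$, further conditioning on $T\ge u$ or on $T=u$ does not change the law of $(X,Y^{(\infty)})$. Hence
$$E(H\mid W)=E(Y^{(\infty)}\mid W)=m_{T\wedge\tau}.$$
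Also, $Y^{(\infty)}$ given $X$ is distributed as $Y$ given $W=(X,\infty)$, so it inherits the moment bound.

The function $G(w)$ is affine in $H$, with coefficients that depend only on $W$. Replacing $H$ by $Y^{(\infty)}$ therefore preserves its mean and, under homoscedasticity, its second moments. After this replacement it is a martingale integral. This gives $EG(w)=0$ and (2). For (1), condition $g_T$ on $(\bar V_u,T\ge u)$ in the compensator term.

We need one more identity. Insert
$$r_t=E\Big\{\int_t^\tau g_s\lambda_s\exp\Big(-\int_t^s\lambda\Big)ds\;\Big|\;\bar V_t\Big\}$$
into $E(\int_u^\tau r_t\lambda_t\,dt\mid\bar V_u)$ and integrate over $t$ first. The result is $E(\int_u^\tau g_s\lambda_s\,ds\mid\bar V_u)-r_u$. Thus
$$r_u=E\Big(\int_u^\tau c_t\lambda_t\,dt\;\Big|\;\bar V_u\Big).\tag{S1}$$

### S1.2 Proof of Theorem 2 and of the upper bound in Theorem 1

Write the left side of (3) as $U_n-n\Gamma_n(\psi'-\psi)$, so that
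$$\sqrt n(\hat\psi-\psi)=\Gamma_n^{-1}n^{-1/2}U_n$$
whenever $\Gamma_n$ is invertible. Let $J\ge1$ bound the rank of $\Pi(u)$. We may take $J\lesssim h^{-D_j}$. Let $e_\lambda$ and $e_m$ be the largest errors, over times and cells, of the best uniform polynomial approximations to $\lambda$ and $m$. Taylor's theorem gives $e_\lambda\lesssim\|\lambda\|_\alpha h^\alpha$ and $e_m\lesssim\|m\|_\beta h^\beta$.

**Lemma S1.** For $P\in\mathcal P(R)$ and admissible $w$,
$$\frac1nE\Big|U_n-\sum_iG_i(w)\Big|^2+E|\Gamma_n-\Gamma(w)|^2\lesssim\frac Jn+e_\lambda^2+e_m^2+n\,e_\lambda^2e_m^2 .$$

*Proof.* Treat one coordinate of $w$ and of $g$ at a time, and regard subject-level quantities as vectors in $\mathbb R^n$. Let $\Omega(u)$ be diagonal with entries $w_{u,i}1(T_i\ge u)$. Because $w$ is constant on cells, $\Omega$ commutes with $\Pi$ and with $\Pi^\perp=\mathrm{Id}-\Pi$. Therefore
$$|\Pi^\perp\Omega\lambda|\lesssim\sqrt n\,e_\lambda,\qquad|\Pi^\perp\Omega m|\lesssim\sqrt n\,e_m,\qquad|m^\top\Pi^\perp\Omega\lambda|\lesssim n\,e_\lambda e_m.\tag{S2}$$

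Put $z_u=Y^{(\infty)}-m_u$ and $\xi=H-Y^{(\infty)}$. Given all histories and at-risk indicators at time $u$, the entries of $z_u$ are independent and centered, with bounded variances. The same holds for the entries of $\xi$ given $W_1,\ldots,W_n$. We have
$$\begin{aligned}U_n-\sum_iG_i(w)={}&\int m^\top\Pi^\perp\Omega\,dM-\int z^\top\Pi\Omega\,dM-\xi^\top\!\int\Pi\Omega\,dM\\&+\int z^\top\Pi^\perp\Omega\lambda\,du+\xi^\top\!\int\Pi^\perp\Omega\lambda\,du+\int m^\top\Pi^\perp\Omega\lambda\,du .\end{aligned}$$

Place all the $(X_i,Y_i^{(\infty)})$ in the initial $\sigma$-field. The $M_i$ are then orthogonal martingales with bounded intensities, and all the integrands are predictable. We bound the second moments of the six terms.

- The first is $\lesssim ne_m^2$, by the martingale isometry and (S2).
- The second is $\lesssim\int E|\Pi z_u|^2du\lesssim J$.
- The third, after conditioning on the $W_i$, is $\lesssim E|\int\Pi\Omega\,dM|^2\lesssim\int E\operatorname{tr}\Pi\,du\lesssim J$.
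- The fourth and fifth are $\lesssim ne_\lambda^2$, by the Cauchy–Schwarz inequality in $u$, conditional independence and (S2).
- The sixth is $\lesssim n^2e_\lambda^2e_m^2$, by (S2).

Similarly,
$$n\Gamma_n=g_T^\top\!\int\Omega\,dM-g_T^\top\!\int\Pi\Omega\,dM+g_T^\top\!\int\Pi^\perp\Omega\lambda\,du .$$
By (1), the first term is a sum of bounded independent variables with mean $\Gamma(w)$. Since $|g_T|\lesssim\sqrt n$, the other two have second moments $\lesssim nJ$ and $\lesssim n^2e_\lambda^2$. ∎

*Proof of Theorem 2.* For $h=n^{-1/D'}$, the bound in Lemma S1 tends to zero, which gives the expansion. The $G_i(w)$ have bounded fourth moments, so Lyapunov's theorem applies. Under the additional conditions, (1) and (2) show that $\Gamma(w)$ and $\operatorname{var}G(w)$ both tend to $I_j$. ∎

*Upper bound in Theorem 1.* For $\delta\le1/2$, all the sets $\mathcal N_\delta$ lie in one class $\mathcal P(R)$. Take $j=k$ and $h=(\delta n)^{-1/(2\alpha+2\beta)}$, so that $J\lesssim\delta n$. Let $w$ be the cellwise average of the weight $w^{(k)}$ of $P_0$.

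The functions $w^{(k)}$, $\lambda^0$ and $m^0$ are smooth, as shown at the start of Section S1.4. Hence $w\to w^{(k)}$ uniformly, and the approximation errors of $\lambda^0$ and $m^0$ are $o(h^\alpha)$ and $o(h^\beta)$. On $\mathcal N_\delta$ it follows that
$$e_\lambda\lesssim\{\delta+o(1)\}h^\alpha,\qquad e_m\lesssim\{\delta+o(1)\}h^\beta.$$
The bound in Lemma S1 is therefore $\lesssim\delta+o(1)$.

Uniformly on $\mathcal N_\delta$, both $\Gamma(w)$ and $\operatorname{var}G(w)$ equal $I_k+O(\delta)+o(1)$. Indeed, they are expectations of expressions in $(w,\psi,\lambda,m)$, and these quantities and the density differ from their values at $P_0$ by $O(\delta)+o(1)$. Apply Lyapunov's theorem, and then let $\delta\downarrow0$. Since $\ell$ is bounded and uniformly continuous, the upper bound follows. ∎

### S1.3 Local asymptotic normality of sparse mixtures

This subsection concerns an arbitrary law $P_0$, with expectation $E_0$. For each $n$, suppose that we have:

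- a label $Z=Z(O)\in\{0,\ldots,J\}$, with $P_0(Z=l)\lesssim1/J$ for $l\ge1$ and $n/J\to0$;
- uniformly bounded functions $A$ and $B$ that vanish on $\{Z=0\}$ and satisfy $E_0(A\mid Z)=E_0(B\mid Z)=E_0(AB\mid Z)=0$;
- positive numbers $a,b\to0$ with $\sqrt n\,ab\to\infty$.

Fix $\theta\in\mathbb R$ and put $\varepsilon=\theta/\sqrt n$. For each array of signs $\omega=(\omega_{1l},\omega_{2l})_{l\le J}$, suppose that there are laws with
$$\frac{dP_{0,\omega}}{dP_0}=(1+a\omega_{1Z}A)(1+b\omega_{2Z}B),\qquad\frac{dP_{\theta,\omega}}{dP_{0,\omega}}=1+\varepsilon\{S+o(1)\}.\tag{S3}$$
Here the $o(1)$ is uniform in $O$ and $\omega$, and $S$ is a fixed bounded function with $E_0S=0$. Assume that $S+AB\to S^*$ in $L^2(P_0)$.

Under the prior $\pi_\theta$, the pairs of signs are independent over $l$, each sign is fair, and
$$E(\omega_{1l}\omega_{2l})=\rho:=\varepsilon/(ab).$$
This is possible for large $n$. Put $Q_\theta=\int P_{\theta,\omega}^n\,d\pi_\theta(\omega)$.

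**Lemma S2.** Under $Q_0$, the statistic $\Delta_n=n^{-1/2}\sum_iS^*(O_i)$ converges in law to $\mathrm N(0,E_0S^{*2})$, and
$$\log\frac{dQ_\theta}{dQ_0}=\theta\Delta_n-\frac{\theta^2}2E_0S^{*2}+o_P(1).$$
If also $n^2(a+b)^4/J\to0$, then the total variation distance between $Q_0$ and $P_0^n$ tends to zero.

*Proof. Step 1: linear statistics.* Let $f=f_n$ be uniformly bounded with $E_0f=0$. Under $\pi_\theta$, the mean $E_{0,\omega}f$ is a sum of $J$ independent terms of size $O(1/J)$, and its expectation is $\rho ab\,E_0(fAB)$. Since $n/J\to0$,
$$\sqrt n\,E_{0,\omega}f=\theta E_0(fAB)+o_P(1).\tag{S4}$$
Given $\omega$, the observations are independent, with density tending uniformly to one relative to $P_0$. By (S4) with $\theta=0$, the sum $n^{-1/2}\sum_if(O_i)$ converges under $Q_0$ to $\mathrm N(0,\lim E_0f^2)$ whenever this limit exists. Averages of uniformly bounded functions differ from their $P_0$-means by $o_P(1)$.

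*Step 2: changing the prior.* Let $Q'_\theta=\int P_{0,\omega}^n\,d\pi_\theta$. Let $n_l$ be the number of subjects with label $l$, and set
$$x_l=\tanh\sum_{i:Z_i=l}\operatorname{artanh}(aA_i),\qquad y_l=\tanh\sum_{i:Z_i=l}\operatorname{artanh}(bB_i).$$
As a function of $\omega$, the likelihood is proportional to $\prod_l(1+\omega_{1l}x_l)(1+\omega_{2l}y_l)$. Hence
$$\frac{dQ'_\theta}{dQ_0}=\prod_l(1+\rho x_ly_l),$$
and under $\pi_0$ the product $x_ly_l$ is the posterior mean of $\omega_{1l}\omega_{2l}$.

Put
$$R_l=\frac{x_ly_l}{ab}-\sum_{i:Z_i=l}A_iB_i .$$
Then $R_l=0$ if $n_l\le1$, and $|R_l|\lesssim n_l^2$ in general.

The law of the labels does not depend on $\omega$. Under $Q_0$, given the labels, the $R_l$ are therefore independent. They are also centered, by the posterior interpretation of $x_ly_l$ and by $E_0(AB\mid Z)=0$. Binomial moments give
$$E\sum_ln_l^41(n_l\ge2)\lesssim n^2/J=o(n).$$
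It follows that
$$\sum_l\rho x_ly_l=\varepsilon\sum_iA_iB_i+o_P(1),\qquad\sum_l(\rho x_ly_l)^2=\theta^2E_0(AB)^2+o_P(1),$$
and that $\max_l|\rho x_ly_l|=o_P(1)$. Thus
$$\log\frac{dQ'_\theta}{dQ_0}=\varepsilon\sum_iA_iB_i-\frac{\theta^2}2E_0(AB)^2+o_P(1).\tag{S5}$$
By Step 1 and Le Cam's first lemma, $Q'_\theta$ and $Q_0$ are mutually contiguous.

*Step 3: changing the laws.* Draw $\omega$ from $\pi_\theta$ and the data from $P_{0,\omega}^n$. Let $\mathcal L=dP_{\theta,\omega}^n/dP_{0,\omega}^n$. Each factor of $\mathcal L$ has conditional mean one and has the form (S3). Expanding the logarithm gives
$$\log\mathcal L=\varepsilon\sum_i\{S(O_i)-E_{0,\omega}S\}-\frac{\theta^2}2E_0S^2+o_P(1).$$
By (S4), $\log\mathcal L=\log\mathcal L^*+o_P(1)$, where
$$\log\mathcal L^*=\varepsilon\sum_iS(O_i)-\theta^2E_0(SAB)-\frac{\theta^2}2E_0S^2.\tag{S6}$$
This expression is bounded in probability and does not involve $\omega$.

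We have $E\mathcal L^2=\{1+O(1/n)\}^n=O(1)$. Therefore $E|\mathcal L-\mathcal L^*\wedge x|\lesssim1/x+o(1)$ for each $x>0$. Conditioning on the data gives the same bound with $\mathcal L$ replaced by $dQ_\theta/dQ'_\theta$. Letting $x\to\infty$ shows that
$$\log(dQ_\theta/dQ'_\theta)=\log\mathcal L^*+o_P(1)$$
under $Q'_\theta$, and hence under $Q_0$. Add (S5) and (S6), and use Step 1 to replace $S+AB$ by $S^*$. This proves the expansion.

*Step 4: total variation.* Write $p_\omega=dP_{0,\omega}/dP_0$, and draw $\omega$ and $\tilde\omega$ independently from $\pi_0$. The variables
$$u_l=E_0\{1(Z=l)(p_\omega-1)(p_{\tilde\omega}-1)\}$$
are independent and centered, and $|u_l|\lesssim(a+b)^2/J$. By Hoeffding's lemma,
$$1+\chi^2(Q_0,P_0^n)=E\Big(1+\sum_lu_l\Big)^n\le E\exp\Big(n\sum_lu_l\Big)\le\exp\big[O\{n^2(a+b)^4/J\}\big].\qquad∎$$

### S1.4 Proof of the lower bound in Theorem 1

Unmarked quantities now refer to $P_0$. The maps $f\mapsto\int_0^uf_t\,dt$ and $f(X)\mapsto E\{f(X)\mid\bar V_u\}$ preserve smoothness. To see this, rescale each interval or simplex of integration to a fixed one and differentiate under the integral. The denominator in the conditional expectation is at least the density of $X$ at $\bar V_u$. It follows that $m,\sigma^2,r,c$ and $w^{(j)}$ are smooth.

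Fix $\eta\in\mathbb R^p$. We construct laws of the form (S3) with $\psi=\psi_0+\varepsilon\eta$.

*Step 1: the smooth perturbation.* Put
$$w_u=\eta^\top w_u^{(k)},\quad\tilde w_u=1\{N(u)>k\}\,\eta^\top c_u,\quad F_u=\int_0^uw_t\lambda_t\,dt,\quad\tilde F_u=\int_0^u\tilde w_t\lambda_t\,dt,$$
so that $\sigma^2w+\tilde w=\eta^\top c$. Define
$$q_u=-\int_0^uw_t\lambda_t(m_u-m_t)\,dt,\qquad e=Y-E(Y\mid W).$$
Then $q_u=E(q_\tau\mid\bar V_u)$ and $Eq_\tau=0$. Since $H=m_{T\wedge\tau}+e$,
$$\eta^\top S_k=q_{T\wedge\tau}+e\int w\,dM.\tag{S7}$$

Multiply the density of $X$ by $1+\varepsilon q_\tau$, and change the regression of $Y^{(\infty)}$ on $X$ to
$$\mu_\theta=m_\tau-\varepsilon(\sigma_\tau^2F_\tau+\tilde F_\tau).$$
The regression on $\bar V_u$ becomes
$$m_u^\theta=\frac{E\{(1+\varepsilon q_\tau)\mu_\theta\mid\bar V_u\}}{1+\varepsilon q_u}=m_u+\varepsilon\dot m_u+O(\varepsilon^2),$$
and every derivative of $m^\theta-m$ is $O(\varepsilon)$. Here
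$$\begin{aligned}\dot m_u&=\operatorname{cov}(q_\tau,m_\tau\mid\bar V_u)-E(\sigma_\tau^2F_\tau+\tilde F_\tau\mid\bar V_u)\\&=-\int_0^\tau E\big[w_t\lambda_t\{(m_\tau-m_{u\vee t})^2+\sigma_\tau^2\}+\tilde w_t\lambda_t\mid\bar V_u\big]\,dt\\&=-\sigma_u^2F_u-\tilde F_u-\eta^\top r_u .\end{aligned}$$
The last line uses $E\{(m_\tau-m_t)^2+\sigma_\tau^2\mid\bar V_t\}=\sigma_t^2$ and (S1). Consequently,
$$\dot f:=\dot m_{T\wedge\tau}+\eta^\top g_T=\sigma^2_{T\wedge\tau}\int w\,dM+\int\tilde w\,dM.\tag{S8}$$

*Step 2: the rough perturbations.* If $k=K$, omit this step and take $Z=A=B=0$. Otherwise put $\kappa=k+1$, choose $D'$ with $2(\alpha+\beta)<D'<D_\kappa$, and let
$$h=n^{-1/D'},\qquad a=n^{-\alpha/(2\alpha+2\beta)}\log n,\qquad b=n^{-\beta/(2\alpha+2\beta)}\log n .$$
Cover the continuous coordinates of $(L_0,t_1,\ldots,t_\kappa,L_\kappa)$ by $J\asymp n^{D_\kappa/D'}$ grid cubes of side $h$.

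Let $\varphi\in[0,1]$ be a smooth function of these coordinates that vanishes near the faces of the cubes and equals one at distance at least $h/\log n$ from them. Choose it with derivatives of order $i$ bounded by $O\{(\log n/h)^i\}$. Set $\varphi=0$ if $N<\kappa$. Write $\omega_1,\omega_2$ for the signs of the cube containing the subject's coordinates. Let $Z$ be the index of that cube if visit $\kappa$ occurs before $T\wedge\tau$, and let $Z=0$ otherwise.

Let $\zeta_\theta$ be $s_\kappa$ minus its conditional mean given the other coordinates of $(L_0,t_1,\ldots,t_\kappa,L_\kappa)$, under the tilted law of $X$. The function $\zeta_\theta$ is smooth uniformly in small $\varepsilon$, is bounded away from zero in absolute value, and equals $\zeta_0+O(\varepsilon)$.

Add $b\omega_2\varphi\zeta_\theta$ to $\mu_\theta$. Because $\zeta_\theta$ is conditionally centered, the regression on $\bar V_u$ becomes exactly
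$$m_u^{\theta,\omega}=m_u^\theta+b\omega_2\varphi\zeta_\theta\,1\{N(u)\ge\kappa\}.$$

Next put $A=-\varphi\zeta_0^{-1}\int\tilde w\,dM$. Then $E(A\mid X)=0$, and $A$ is a function of $W$ that vanishes on $\{Z=0\}$. Multiply the law of $T$ given $X$ by $1+a\omega_1A$. With $y=-a\omega_1\varphi/\zeta_0$, the survival function is multiplied by $1-y\tilde F_u$. The new hazard is therefore
$$\lambda_u^\omega=\lambda_u\Big(1+\frac{y\tilde w_u}{1-y\tilde F_u}\Big).$$
It depends only on $(u,\bar V_u)$, because $\tilde w_u=0$ until visit $\kappa$.

Interpolating between the derivative bounds gives, uniformly in $\omega$,
$$\|\lambda^\omega-\lambda\|_\alpha\lesssim a(\log n/h)^\alpha\to0,\qquad\|m^{\theta,\omega}-m\|_\beta\lesssim|\varepsilon|+b(\log n/h)^\beta\to0.\tag{S9}$$

*Step 3: the outcome law.* Let $\bar e$ be $e$ truncated at a large fixed level, and put
$$e^*=\frac{\bar e-E(\bar e\mid W)}{E(e\bar e\mid W)}.$$
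The fourth-moment bound and the lower bound on $\sigma^2$ show that $e^*$ is bounded. It satisfies $E(e^*\mid W)=0$ and $E(e^*Y\mid W)=1$. As the truncation level increases, $\sigma^2_{T\wedge\tau}e^*\to e$ in $L^2(P_0)$.

Set $f=m^{\theta,\omega}_{T\wedge\tau}+(\psi_0+\varepsilon\eta)^\top g_T$. Multiply the law of $Y$ given $W$ by
$$1+\{f-E(Y\mid W)\}e^*,$$
which makes its mean equal to $f$. Use the case $T=\infty$ of this law for $Y^{(\infty)}$ given $X$. Draw $T$ independently of $Y^{(\infty)}$ given $X$, and draw the outcomes of treated subjects from the tilted law given $W$.

The resulting law $P_{\theta,\omega}$ satisfies Assumptions 1 and 2 with $\psi=\psi_0+\varepsilon\eta$. Its observed-data density relative to $P_0$ is
$$(1+\varepsilon q_{T\wedge\tau})(1+a\omega_1A)\big[1+\{\varepsilon\dot f+b\omega_2\varphi\zeta_\theta1(Z\neq0)+O(\varepsilon^2)\}e^*\big].$$
Together with (S9), this shows that $P_{\theta,\omega}\in\mathcal N_\delta$ for all $\omega$ when $n$ is large. It also gives (S3) with
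$$B=\varphi\zeta_0e^*1(Z\ne0),\qquad S=q_{T\wedge\tau}+\dot fe^* .$$
The centering conditions of Section S1.3 follow from $E(A\mid X)=0$ and $E(B\mid W)=0$. The bound on the label probabilities follows from the bounded density of $X$.

*Step 4: cancellation.* We have $AB=-\varphi^2e^*\int\tilde w\,dM$, and $P_0(N\ge\kappa,\ \varphi\neq1)\to0$. Hence $AB$ cancels the contribution of the last term of (S8), and
$$S+AB\to S^*=q_{T\wedge\tau}+\sigma^2_{T\wedge\tau}e^*\int w\,dM\quad\text{in }L^2(P_0).$$
By (S7), $S^*\to\eta^\top S_k$ in $L^2(P_0)$ as the truncation level increases.

We now use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a family with the expansion in Lemma S2 and $E_0S^{*2}>0$, it states that any statistics $T_n$ and any constant $x$ satisfy
$$\sup_{\Theta\text{ finite}}\liminf_n\max_{\theta\in\Theta}E_{Q_\theta}\ell(T_n-\theta x)\ge\int\ell\;d\mathrm N(0,x^2/E_0S^{*2}).$$

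Take $T_n=\sqrt n\,v^\top(\hat\psi-\psi_0)$, $\eta=I_k^{-1}v$ and $x=v^\top\eta$. Each $Q_\theta$ mixes laws in $\mathcal N_\delta$ that share one value of $\psi$, so its risk is at most the maximal risk over $\mathcal N_\delta$. Finally, let the truncation level increase. Then $E_0S^{*2}\to\eta^\top I_k\eta=x$, and the variance on the right tends to $v^\top I_k^{-1}v$. ∎

### S1.5 Proof of Theorem 3

Choose $\eta$ with $(I_K-I_k)\eta\ne0$, and use the preceding construction. Here $a=b=n^{-1/4}\log n$, so $n^2(a+b)^4/J\to0$. By Lemma S2, $Q_0$ and $P_0^n$ merge in total variation. The estimator and the log likelihood ratio are therefore jointly asymptotically normal under $Q_0$.

Le Cam's third lemma shows that, under $Q_\theta$, the error $\sqrt n(\hat\psi-\psi_0-\varepsilon\eta)$ converges in law to a normal distribution with variance $I_K^{-1}$ and mean
$$\theta\{I_K^{-1}E_0(S_KS^*)-\eta\}.$$
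By (2), $E_0(S_KS_k^\top)=I_k$. As the truncation level increases, the vector in braces therefore tends to $I_K^{-1}(I_k-I_K)\eta\ne0$. Fix a level at which it is nonzero, and let $\theta\to\infty$. ∎

### S1.6 Proof of Proposition 1

Let $p$ be the standard logistic density, and let $\chi(y)=-p'(y)/p(y)=\tanh(y/2)$. Under $P_0$, the variable $H$ is independent of $W$, and
$$E\chi(H)=0,\qquad E\{H\chi(H)\}=1,\qquad E\chi(H)^2=1/3,\qquad\sigma^2=\pi^2/3 .$$

Keep the law of $X$ fixed, and use the hazard $\lambda^\omega$ of Section S1.4. Define
$$f_u=-\varepsilon\eta^\top\Big(r_u+\int_0^uc_t\lambda_t\,dt\Big)+b\omega_2\varphi\zeta_0\,1\{N(u)\ge\kappa\}.$$
By (S1), $f_u=E(f_\tau\mid\bar V_u)$. Give $Y^{(\infty)}$ the conditional density $p(y)\{1+f_\tau\chi(y)\}$, and set $Y=Y^{(\infty)}+(\psi_0+\varepsilon\eta)^\top g_T$. This law is rank preserving. Its regression function is $f_u$, so (S9) holds.

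With $H=Y-\psi_0^\top g_T$, the observed-data density relative to $P_0$ is
$$(1+a\omega_1A)\,\frac{p(H-\varepsilon\eta^\top g_T)}{p(H)}\,\{1+f_{T\wedge\tau}\,\chi(H-\varepsilon\eta^\top g_T)\}.$$
Because $\chi$ is bounded and Lipschitz, (S3) holds with
$$B=\varphi\zeta_0\chi(H)1(Z\ne0),\qquad S=\chi(H)\int\eta^\top c\,dM .$$
The cancellation in Step 4 now gives $S^*=\chi(H)\int1\{N(u)\le k\}\,\eta^\top c_u\,dM(u)$. Thus
$$E_0S^{*2}=\frac{\pi^2}9\,\eta^\top I_k\eta,\qquad E_0(S_KS^*)=I_k\eta .$$
The concluding arguments of Sections S1.4 and S1.5 prove both claims. ∎

### S1.7 Proof of Theorem 4

*Part 1.* Let $e=Y-m_T-\gamma_T$ for a treated subject. Then $E(e\mid W)=0$ and $|e|\le2R$.

Let $K_C$ be the probability of $C>\tau$ given the complete data. Let $K_C^0(W)$ be its value along the path with no visit after $T$. The two agree if there is no such visit, and they always differ by at most $R(\tau-T)$. Hence
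$$|E\{1(C>\tau)e\mid W\}|=|E\{(K_C-K_C^0)e\mid W\}|\le2R^3(\tau-T)^2 .$$

Put $\delta=n^{-1/5}$. We have
$$\hat\vartheta-\vartheta=\frac{\sum_{i\in\mathcal A}\{e_i-\psi_2(\tau-T_i)^2\}}{\sum_{i\in\mathcal A}(\tau-T_i)} .$$
The density of $T$ on $(0,\tau)$ is bounded above and away from zero, and $K_C\ge e^{-R\tau}$. The numerator therefore has mean $O(n\delta^3)$ and variance $O(n\delta)$. The denominator has mean of exact order $n\delta^2$ and variance $O(n\delta^3)$. The ratio is $O_P\{\delta+(n\delta^3)^{-1/2}\}=O_P(n^{-1/5})$, uniformly over $\mathcal C$.

*Parts 2 and 3.* Let the visits form a unit-rate Poisson process with independent uniform covariates, unaffected by treatment. Let $T$ be independent of them, with hazard one. All outcomes take values in $\{-1,1\}$, and $Y^{(\infty)}$ is an independent fair sign. Thus $\lambda\equiv1$ and $m\equiv0$.

Divide $(0,\tau)$ into $J$ equal intervals, and let $\omega(\cdot)$ be a sign that is constant on each. If a subject has a visit after $T$, let $t^*$ be the first one and $s^*$ its binary covariate, and put $U=\omega(t^*)s^*$. Let the dropout hazard be $1+U/2$ after $t^*$, and one at all other times. Assumption 3 holds.

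Define
$$f(s)=\int_0^se^{-(s-y)}\tanh(y/2)\,dy .$$
There is $c_0>0$ such that $f(s)\ge c_0s^2$ on $[0,\tau]$. Given a small $\psi$, choose $\delta\ge0$ such that $|\gamma_t|\le f(\tau-t)/2$ for $t\le\tau-\delta$. For a treated subject, let the mean of $Y$ given the other complete data be
$$\begin{cases}\dfrac{\gamma_T}{f(\tau-T)}\Big(U+\tanh\dfrac{\tau-t^*}2\Big),&T\le\tau-\delta\text{ and }t^*\text{ exists},\\[2mm]0,&T\le\tau-\delta\text{ and }t^*\text{ does not exist},\\[1mm]\gamma_T,&T>\tau-\delta .\end{cases}$$
These means lie in $[-1,1]$. Since $U$ is fair given $(W,t^*)$, the definition of $f$ gives $E(Y\mid W)=\gamma_T$. The law therefore belongs to $\mathcal C$ for every $\omega$.

Now draw the $J$ signs independently and uniformly. Except with probability $O(n^2/J)$, the times $t_i^*$ fall in distinct intervals. On that event, the $U_i$ are independent fair signs, independent of all visits and treatment times. For fixed $n$ and $J\to\infty$, the mixture thus converges in total variation to $\bar P_\psi^{\,n}$. Here $\bar P_\psi$ is the observed-data law obtained by replacing $U$ with an unobserved independent fair sign.

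Under $\bar P_\psi$, the law of the observations other than $Y$ does not depend on $\psi$. Given these observations, a subject who has a visit $t^*$ and completes the study satisfies
$$E(U\mid\text{observations})=-\tanh\{(\tau-t^*)/2\}.$$
An observed outcome is therefore conditionally fair unless $\tau-\delta<T<\tau$. It follows that
$$\chi^2(\bar P_\psi,\bar P_0)\le\int_{\tau-\delta}^\tau\gamma_t^2\,dt.\tag{S10}$$

For part 2, take $\gamma_t=\epsilon(\tau-t)$ and $\delta=2\epsilon/c_0$. Then $\vartheta=\epsilon$, and the right side of (S10) is $O(\epsilon^5)$. If $\epsilon$ is a sufficiently small multiple of $n^{-1/5}$, the total variation distance between $\bar P_\psi^{\,n}$ and $\bar P_0^{\,n}$ is at most $1/2$. Le Cam's two-point bound, applied to the mixtures with $J\to\infty$, shows that an error of at least $\epsilon/2$ has worst-case probability at least $1/4$.

For part 3, take $\gamma_t=\epsilon(\tau-t)^2$ with a small fixed $\epsilon\le c_0/2$, and take $\delta=0$. Then $\bar P_\psi=\bar P_0$ by (S10), whereas $v^\top\psi=\epsilon(\tau v_1-v_2)\ne0$. The same two-point bound now gives probability $1/2$.

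*Part 4.* Keep the same visits and treatment times. Let $U$ be a sign function of the first coordinate of $L_0$, constant on $J$ equal intervals. Fix a small $\psi$ with $v^\top\psi\ne0$. Let the dropout hazard be one before $T$ and
$$1+U\,\frac{\operatorname{artanh}(2\gamma_T)}{\tau-T}$$
after $T$. For small $\psi$ it lies in $[1/2,3/2]$.

Under the first hypothesis, $E(Y^{(\infty)}\mid X)=U/2$, and treated outcomes have conditional mean $U/2+\gamma_T$. Under the second, the dropout hazard is the same function of the history, but all outcomes are independent fair signs, so the effect is zero. Both hypotheses lie in $\mathcal C$.

Averaging over the signs and letting $J\to\infty$ again makes $U$ an unobserved fair sign. Given the observations other than $Y$, its mean is $-2\gamma_T$ for a treated subject who completes the study and zero for an untreated one. Observed outcomes are thus conditionally fair under both hypotheses. The two limiting laws coincide, and the two-point bound finishes the proof. ∎

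### S1.8 Proof of Proposition 2

Use the construction for part 3 of Theorem 4 with $\omega\equiv1$, once with $\psi=0$ and once with $\gamma_t=\epsilon(\tau-t)^2$. Now $U=s^*$, which is not among the variables $(W,\,C\wedge\tau,\,Y1\{C>\tau\})$. Their law is the same as when $U$ is unobserved, and the calculation before (S10) shows that it is the same in both cases.

Under the second law, $E\{1(C>\tau)Y\mid W\}=0$. Moreover,
$$F(T)=\gamma_T\,P(C>\tau\mid W)$$
is a nonconstant function of $T$ alone, with $F(\infty)=0$. Take $w_u=F(u)-E\{F(T)\mid T\ge u\}$. Identity (S1), with $F$ in place of $g$, gives $\int w\,dM=F(T)-EF(T)$. Since $m\equiv0$,
$$E\{1(C>\tau)G(w)\}=-\operatorname{var}F(T)<0.\qquad∎$$
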